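# Refinement Operators can be Perfect up to Renaming, with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakly perfect refinement operator of Badea and Stanciu searches the function-free clauses that weakly subsume a most specific clause $\bot$ and respect input/output modes. Its hypotheses are clauses paired with substitutions into $\bot$, so one clause may be generated exponentially often. We construct an operator for the same clauses that is *perfect* (minimal and optimal) w.r.t. weak subsumption and generates each clause exactly once up to renaming. Its refinement tree can be listed top-down with delay polynomial in the size of $\bot$, although membership in the space is NP-hard. The algorithm stores what it has listed and chooses the order of traversal itself.

We then turn to ordinary subsumption. For bounded arity and clause length at most $n$, we compute a perfect operator in polynomial time per hypothesis (counted up to renaming) and per subclause of $\bot$ of length at most $n$. If recall is bounded instead of length, an optimal operator always exists, even for infinite spaces. Unless P = NP, the main result can be strengthened neither to polynomial time per freely chosen refinement step, nor to non-redundancy modulo subsume-equivalence.

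## 1 Introduction

A top-down Inductive Logic Programming (ILP) system has to test every hypothesis that its refinement operator generates. The operator should therefore reach each hypothesis exactly once, using the smallest possible steps. Badea and Stanciu [2] call such an operator *perfect*. They constructed one for Progol-like spaces [11], which are bounded below by a most specific clause (MSC) $\bot$ and restricted by mode declarations.

Their result is weak in two respects. First, a hypothesis is a *pair* consisting of a clause and a substitution into $\bot$, and non-redundancy refers to these pairs. For the mode $s(+,-)$ and

$$\bot = h(A) \leftarrow s(A,B_1),\ldots,s(A,B_m)$$

there are $2^m$ pairs, but only $m+1$ clauses up to renaming. Reducing $\bot$ does not help in general. If we add literals $q_i(+B_i)$ with distinct predicate symbols, then $\bot$ is reduced, and the clause whose body consists of $j$ $s$-literals is still generated $\binom mj$ times.

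Second, each literal of $\bot$ may be used only once, and clauses are compared by *weak* subsumption instead of ordinary subsumption.

Dropping the substitutions looks expensive. Deciding whether a clause belongs to the space is NP-hard, and deciding whether two clauses differ only by a renaming is as hard as graph isomorphism [4]. We show that a traversal of the space can avoid both tests. All our results concern function-free clauses with one mode per predicate symbol.

- The clauses searched in [2] admit an operator that is perfect w.r.t. weak subsumption and non-redundant *up to renaming*. Its tree can be listed top-down with *polynomial delay*, for arbitrary $\bot$, modes and arities, using memory proportional to the output up to a polynomial factor (Theorem 10). The existence result of [2] is a special case.
- Let arities be bounded, and consider *all* mode-conforming clauses of length at most $n$ that subsume $\bot$. An operator that is perfect w.r.t. *ordinary* subsumption can be computed in time linear, up to a polynomial factor, in the number of these clauses (up to renaming) plus the number of subclauses of $\bot$ among them (Theorem 11).
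- If recall is bounded instead of length, an optimal operator w.r.t. ordinary subsumption always exists (Theorem 12). It cannot always be minimal.
- Three natural strengthenings of the time bounds fail under standard complexity assumptions (Theorem 13).

Later work on bottom clauses made the operator of [2] more flexible [1] and analysed subsumption orders relative to $\bot$ [14]. The recent method of Cropper, Cerna and Järvisalo [4] removes some, but not all, renamed copies of a rule. Query miners such as [8] remove duplicates by NP-complete equivalence tests against earlier queries. Incremental polynomial time is known for rooted tree patterns under homomorphism [6].

We borrow two techniques from graph generation. One is McKay's canonical augmentation [10]. The other is due to Ramon and Nijssen [13], whose work is the closest to ours: they list monotone graph classes with polynomial delay by storing automorphism groups of, and isomorphisms to, the graphs already listed. Their method evaluates the predicate defining the class, which in our case is NP-hard. We instead discover hypotheses by generalizing $\bot$. The main obstacle is that a clause can have exponentially many immediate generalizations, obtained by splitting one variable, most of which may be renamings of each other or violate the modes. Section 4 overcomes it.

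## 2 Refinement operators

A *clause* consists of a head and a finite set of body literals. Its *length* $|C|$ is the number of body literals. All clauses have the same head predicate, and all arguments are variables (constants are absorbed into the predicate symbols). An *occurrence* is an argument position of a literal. The *size* of a clause is its total number of literals and occurrences. Running times refer to a random access machine.

Each body predicate has one mode, which declares each position to be an *input* ($+$) or an *output* ($-$). A predicate with several modes is treated as several symbols, since the literals of $\bot$ carry their modes. The head positions that Progol marks with $+$ supply values, so we count them as outputs. The other head positions are *neutral*.

**Definition 1.** An ordering of the literals of a clause, with the head first, is *admissible* iff every variable with an input occurrence in a literal has an output occurrence in an earlier literal. A clause is *valid* iff it has an admissible ordering.

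Validity can be tested greedily in polynomial time. It is preserved by substituting variables for variables. Every variable of a valid clause has a non-input occurrence. We assume that $\bot$ is valid, and write $\top$ for the clause with an empty body and distinct head variables.

**Definition 2.** $C$ *subsumes* $D$, written $C\succeq D$, iff some substitution $\theta$ maps the head of $C$ to the head of $D$ and the body of $C$ into the body of $D$. $C$ *weakly subsumes* $D$, written $C\succeq_w D$, iff $\theta$ can be chosen injective on body literals. An *isomorphism* is a renaming of variables that turns $C$ into $D$. If there is one, $C$ and $D$ are *variants*, written $C\cong D$.

We consider the spaces

$$\begin{aligned}
S(\bot)&=\{C \text{ valid}\mid C\succeq\bot\},\\
S_w(\bot)&=\{C\text{ valid}\mid C\succeq_w\bot\},\\
S_n(\bot)&=\{C\in S(\bot)\mid |C|\le n\}.
\end{aligned}$$

Each of them is *closed*: it contains all valid weak generalizations of its members.

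**Definition 3.** Let a space be ordered by $\succeq$ or $\succeq_w$, and identify the clauses that are equivalent in this order. A *refinement operator* $\rho$ assigns to each class a finite computable set of strictly more specific classes. It is called

- *optimal* iff every class is reached from $\top$ by exactly one chain of refinements;
- *minimal* iff every member of $\rho(C)$ is a downward cover of $C$, i.e. no class of the space lies strictly between them;
- *perfect* iff it is optimal and minimal.

Distinct downward covers of a class are incomparable, so these notions imply the corresponding ones of [2].

*Remark.* The hypotheses of [2] are the pairs $(C,\theta)$ in which $C$ is valid and $\theta$ witnesses $C\succeq_w\bot$. If we give the body literals of $\bot$ pairwise distinct predicate symbols, then $\theta$ is determined by $C$, and their ordering of pairs becomes $\succeq_w$. Their space is thus a special case of $S_w(\bot)$.

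## 3 Refinement operators for clauses up to renaming

A *step* $e$ turns a valid clause $P$ into a valid clause $P\cdot e$. It is either

(1) an *addition* $e=(q;x_1,\ldots,x_k)$, which adds a literal not yet in $P$, with predicate $q$, inputs $x_1,\ldots,x_k$ having output occurrences in $P$, and new distinct variables as outputs, or

(2) a *unification* $e=(=;x,y)$, which replaces a variable $y$ by another variable $x$ of $P$.

Additions, and unifications that identify no two literals, are called *elementary*. An isomorphism $\varphi:P\to R$ carries $e$ to a step $\varphi(e)$ of $R$, and induces an isomorphism $P\cdot e\to R\cdot\varphi(e)$.

The *rank* of a valid clause is

$$r(C)=|C|+\#\{\text{non-input occurrences}\}-\#\{\text{variables}\}.$$

It is non-negative, bounded by the size, and zero only for the variants of $\top$. Each elementary step raises it by one.

**Lemma 4.** *Let $C$ and $D$ be valid.*

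*(a) $C\succeq_w D$ iff a sequence of elementary steps leads from $C$ to a variant of $D$.*

*(b) $C\succeq D$ iff a sequence of steps leads from $C$ to a variant of $D$. The sequence can be chosen so that no clause in it is longer than $\max(|C|,|D|)$.*

*Proof.* The "if" parts are clear. Conversely, let $\theta$ map $C$ into $D$. Unify the variables identified by $\theta$, one pair at a time. In case (a) these steps are elementary. We obtain a variant of the valid subclause $C'=C\theta$ of $D$.

If $C'\ne D$, let $L$ be the first literal outside $C'$ in an admissible ordering of $D$. Its inputs have output occurrences in $C'$. One addition followed by unifications therefore produces a variant of $C'\cup\{L\}$. These unifications are elementary, because the result has length $|C'|+1$. Repeat until $D$ is reached. ∎

Hence $C\succeq_w D$ implies $r(C)\le r(D)$, with equality only for variants. The equivalence of $\succeq_w$ is therefore $\cong$, and the covers in a closed space are exactly the elementary steps.

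To choose one parent for each clause, we use a small family of steps that can be undone. A *site* $\sigma$ of a valid clause $D$ is either

(1) a body literal each of whose output variables occurs only once in $D$, in which case $D_\sigma$ is $D$ without this literal, or

(2) a non-input occurrence of a variable $x$ that occurs more than once, such that the clause $D_\sigma$ obtained by writing a new variable $y$ at this occurrence is valid.

In both cases $D_\sigma$ is valid, and an elementary step $e_\sigma$ restores $D$. In case (2) this step is $(=;x,y)$.

Every valid $D\not\cong\top$ has a site. Indeed, the last body literal in an admissible ordering is either a site or contains an output occurrence that is one. If the body is empty, any occurrence of a repeated head variable is a site.

Name variables by integers, always giving new variables the least unused names, and order clauses and steps lexicographically. By induction on the rank, we define a variant $\mathrm{can}(D)$ of $D$ that depends only on the class of $D$. Fix $\mathrm{can}(\top)$. The *key* of a site $\sigma$ of $D$ is the pair $(R,e)$ with

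$$R=\mathrm{can}(D_\sigma),\qquad e=\min\{\varphi(e_\sigma)\mid \varphi:D_\sigma\to R\text{ is an isomorphism}\}.$$

An isomorphism attaining the minimum induces an isomorphism $\varphi_\sigma:D\to R\cdot e$. If $(R,e)$ is the least key of a site of $D$, put $\mathrm{can}(D)=R\cdot e$ and call $R$ the *parent* of $D$. The next lemma shows that variants have the same keys, so this is well defined.

**Lemma 5.** *Sites $\sigma$ of $D$ and $\tau$ of $D'$ have the same key iff some isomorphism $D\to D'$ maps $\sigma$ to $\tau$. In this case $\varphi_\tau^{-1}\varphi_\sigma$ is such an isomorphism.*

*Proof.* An isomorphism mapping $\sigma$ to $\tau$ yields an isomorphism $D_\sigma\to D'_\tau$ that carries $e_\sigma$ to $e_\tau$. So the keys agree. Conversely, let both keys be $(R,e)$. Then $\varphi_\sigma$ and $\varphi_\tau$ map $\sigma$ and $\tau$ to the same site of $R\cdot e$. This site is the added literal if $e$ is an addition, and the place of the unique occurrence of $y$ if $e=(=;x,y)$. ∎

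For a closed space $S$ we can now define the operator:

$$D\in\rho_S(C)\quad\text{iff}\quad D\in S,\ D\not\cong\top,\ D=\mathrm{can}(D),\text{ and the parent of }D\text{ is }\mathrm{can}(C).$$

**Proposition 6.** *If $S$ is $S(\bot)$, $S_w(\bot)$ or $S_n(\bot)$, then $\rho_S$ is perfect w.r.t. weak subsumption.*

*Proof.* A clause has finitely many steps over the predicates of $\bot$, and membership in $S$ is decidable. Hence $\rho_S(C)$ is finite and computable. Each class other than $\top$ has exactly one parent. This parent lies in $S$ and is one elementary step above it. Induction on the rank gives optimality, and Lemma 4 gives minimality. ∎

This is canonical augmentation in the sense of [10]. The difficulty is to compute it efficiently.

### 3.1 Canonical forms from stored generalizations

We adapt the idea of [13] to valid clauses. A *table* holds a set of *known* variant classes. It contains $\top$, and together with $D$ it contains $D_\sigma$ for every site $\sigma$ of $D$. It stores

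- for each known $D$, generators of the automorphism group of $\mathrm{can}(D)$;
- for each key $(R,e)$ of a site of a known clause, the clause $\mathrm{can}(R\cdot e)$ and an isomorphism from $R\cdot e$ to it.

Entries are kept in tries, so access time is polynomial in the length of the index.

We use the following facts about a permutation group on $v$ points given by generators [7]. In polynomial time one can compute orbits together with elements realizing them, compute generators for the pointwise stabilizer of a tuple, and reduce a generating set to at most $v^2$ elements. One can then also find an element mapping a given tuple to its lexicographically least image. To do so, move the first entry to the least point of its orbit, pass to the stabilizer of that point, and continue.

**Lemma 7.** *For a valid clause $D$, the following take time polynomial in the size of $D$:*

*(a) deciding whether $D$ is known and, if so, finding an isomorphism $D\to\mathrm{can}(D)$;*

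*(b) inserting $D$ and finding its parent, provided that $D$ is unknown and all the $D_\sigma$ are known.*

*Proof.* (a) Rank zero is trivial. Otherwise choose *one* site $\sigma$ and look up $D_\sigma$ recursively. If $D_\sigma$ is unknown, so is $D$. If it is known, we have an isomorphism $D_\sigma\to R=\mathrm{can}(D_\sigma)$ and generators of $\mathrm{Aut}(R)$. A least-image computation gives the key of $\sigma$ and $\varphi_\sigma$. By Lemma 5, $D$ is known iff this key is stored. In that case, compose $\varphi_\sigma$ with the stored isomorphism. The recursion is a single chain of $r(D)$ calls.

(b) Compute the key and $\varphi_\sigma$ for every site $\sigma$, and let $\sigma_0$ have the least key. This gives the parent, $\mathrm{can}(D)$, and the isomorphisms $\varphi_{\sigma_0}\varphi_\sigma^{-1}$ to be stored.

It remains to find $\mathrm{Aut}(D)$. An automorphism that fixes a site fixes every variable of the literal concerned. Hence the automorphisms of $D$ fixing $\sigma_0$ are exactly those induced by the automorphisms of $D_{\sigma_0}$ that fix the variables of $e_{\sigma_0}$. These form a pointwise stabilizer in a group that we know.

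By Lemma 5, the orbit of $\sigma_0$ consists of the sites $\sigma$ with the same key, and $\varphi_\sigma^{-1}\varphi_{\sigma_0}$ maps $\sigma_0$ to $\sigma$. These elements and the stabilizer generate $\mathrm{Aut}(D)$. Reduce the generating set and transport it to $\mathrm{can}(D)$. ∎

For a known clause $E$ with variables $x,y$, the *signature* of $(E,x,y)$ consists of $\mathrm{can}(E)$ and the least image of $(x,y)$ under the isomorphisms $E\to\mathrm{can}(E)$. It is computable in polynomial time. Two triples have the same signature iff they are isomorphic. A class of size at most $s$ has at most $s^2$ signatures.

## 4 Traversing the space above a MSC with polynomial delay

Every valid weak generalization of a hypothesis is a hypothesis. So we need no membership tests if we discover clauses by undoing elementary steps, starting from $\bot$. Additions are undone at sites. Unifications require more care.

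A *split* of $D$ is a triple $(E,x,y)$ such that $E$ is valid and the elementary step $(=;x,y)$ turns $E$ into $D$. Thus $E$ arises from $D$ by writing a new variable $y$ at some, but not all, occurrences of $x$. A split is *simple* if $y$ occurs once. The simple splits correspond to the sites of type (2).

*Example 1.* Let $D=h\leftarrow p(-X),q(-X),t(+X,-Z_1),\ldots,t(+X,-Z_j)$. Writing $Y$ in the $q$-literal and in any subset of the $t$-literals gives a split. These $2^j$ splits produce only $j+1$ clauses up to renaming, so we cannot afford to try them all.

A *move* from a split $(E,x,y)$ writes $y$ at one more occurrence of $x$, provided that the result is again a split. The following lemma shows that the modes never obstruct such a gradual exploration.

**Lemma 8.** *Possibly after exchanging the names $x$ and $y$ in $E$, every split $(E,x,y)$ of $D$ can be reached from a simple split of $D$ by moves.*

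*Proof.* Fix an admissible ordering of $E$. After exchanging the names if necessary, one of the following holds.

(i) $y$ has no output occurrence. Let $o$ be any occurrence of $y$.

(ii) Both variables have output occurrences, and the first literal with an output $x$ comes no later than the first literal with an output $y$. Let $o$ be an output occurrence of $y$ in the latter.

For a set $O$ of occurrences of $y$ that contains $o$, obtain $E_O$ from $E$ by changing the occurrences of $y$ outside $O$ to $x$. The literals of $E_O$ are distinct, since replacing $y$ by $x$ turns them into the distinct literals of $D$.

The fixed ordering is admissible for $E_O$. The original inputs of $x$ keep their suppliers. In case (i), $y$ has no input occurrences. In case (ii), each input occurrence of $y$ in $E$ lies in a literal strictly after that of $o$. It is supplied by $o$ if it remains $y$, and by the first output $x$ if it is changed.

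So every $(E_O,x,y)$ is a split. Let $O$ grow from $\{o\}$, one occurrence at a time. ∎

The traversal consists of two procedures. Initially only $\top$ is known and reported, and no signature is marked.

**Visit**$(D)$:

1. If $D$ is known, return.
2. For each site $\sigma$ of type (1), call Visit$(D_\sigma)$.
3. For each simple split $(E,x,y)$ of $D$, call Explore$(E,x,y)$.
4. Insert $D$, and report $\mathrm{can}(D)$ with its parent.

**Explore**$(E,x,y)$:

1. Call Visit$(E)$.
2. If the signature of $(E,x,y)$ is marked, return.
3. For each move from $(E,x,y)$ to $(E',x,y)$, call Explore$(E',x,y)$.
4. Mark the signature of $(E,x,y)$.

**Lemma 9.** *Call Visit successively on valid clauses $D_1,\ldots,D_k$ of size at most $s$, where $k\geq1$.*

*(a) The clauses reported are exactly the valid weak generalizations of the $D_i$. Each is reported once up to renaming, and after all its proper valid weak generalizations.*

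*(b) There is a fixed polynomial $p$ such that, whenever $t$ classes are known, the time used so far is at most $(t+k)\,p(s)$.*

*Proof.* All clauses passed to the procedures weakly subsume some $D_i$, so they have size at most $s$. All calls nested in Visit$(D)$ concern clauses of rank less than $r(D)$. When Explore calls itself, the rank stays the same and the number of occurrences of $y$ grows. Hence the recursion has depth $O(s^2)$ and terminates. For the same reasons, a nested call cannot insert the class, or mark the signature, on which an enclosing call is working. So nothing is inserted or marked twice.

(a) On return from Visit$(D)$ the clause $D$ is known, and on return from Explore its signature is marked. We maintain two invariants.

- (I1) The known clauses form a closed set.
- (I2) If the signature of a split is marked, then every split reachable from it by zero or more moves has a known clause.

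The property in (I2) is preserved by isomorphisms, so it depends only on the signature. At line 4 of Explore, $E$ is known and the signatures of all its successors are marked. Thus (I2) is preserved.

Now consider line 4 of Visit$(D)$. Let $P$ be a valid clause from which one elementary step leads to a variant of $D$. If the step is an addition, then $P$ is known by line 2. If it is a unification, then $P$ is known by line 3, (I2) and Lemma 8. By Lemma 4(a) and (I1), all proper valid weak generalizations of $D$ are known. So Lemma 7(b) applies, and inserting $D$ preserves (I1). This proves (a).

(b) Say that a call is *productive* if it does not return at its test. A completed productive Visit has inserted a new class. A completed productive Explore has marked a new signature of a known class. Hence, when $t$ classes are known, at most $t(1+s^2)+O(s^2)$ productive calls have been started. The last term counts those still on the stack.

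A productive call makes $O(s)$ direct calls. An unproductive Visit makes none, and an unproductive Explore makes one, to Visit. So the total number of calls is at most $k$ plus $O(s)$ times the number of productive calls. By Lemma 7, each call spends polynomial time outside its subcalls. ∎

**Theorem 10.** *For every valid $\bot$, the space $S_w(\bot)$ has a perfect refinement operator w.r.t. weak subsumption, which generates each clause exactly once up to renaming. Given $\bot$ and the modes, its refinement tree can be listed with delay polynomial in the size of $\bot$. Each clause other than $\top$ is listed with its parent, and after all its proper weak generalizations in the space. The memory used is polynomial per listed clause.*

*Proof.* Take the operator of Proposition 6 and run Visit$(\bot)$. By Lemma 9(a), the reports form its refinement tree, in the required order.

To bound the delay we use a standard buffer (see [3]). Put the reports into a queue, and release one after every $2p(s)+1$ steps of the computation, where $s$ is the size of $\bot$. By Lemma 9(b), at most $2t\,p(s)$ steps have been made when $t$ classes are known. So the queue is never empty when a release is due. When the computation ends, release the remaining reports. The memory bound follows from the time bound. ∎

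*Remark.* Lemma 9 allows any sequence of initial calls. A heuristic may thus propose promising clauses, and their generalizations not yet seen are then generated at the same amortized cost.

## 5 Refinement operators for ordinary subsumption

We now allow the literals of $\bot$ to be used repeatedly, order the clauses by $\succeq$, and identify subsume-equivalent clauses. In unrestricted languages, this ordering admits no locally finite, proper and complete operators [16]. We consider two restrictions.

### 5.1 Clauses of bounded length

The space $S_n(\bot)$ is finite, so the question is the cost of a perfect operator. Let $N$ be the number of its variant classes. Let $B$ be the number of valid subclauses of $\bot$ of length at most $n$, all with the head of $\bot$. Each of these subclauses is already a node in the tree of [2], and $B\le 2^{|\bot|}$. The direct construction would compare pairs of hypotheses by NP-hard subsumption tests. We need no such tests.

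**Theorem 11.** *Fix a bound on the arities. The refinement tree of a perfect operator for $S_n(\bot)$ w.r.t. ordinary subsumption can be computed in time $N+B$ times a polynomial in $n$ and the size of $\bot$. It contains exactly one reduced clause from each subsume-equivalence class of $S_n(\bot)$.*

*Proof.* We first make the known set equal to $S_n(\bot)$. Generate the $B$ subclauses by adding one literal at a time, removing repetitions with a trie, and call Visit on each. Then perform rounds $m=1,\ldots,n$.

In round $m$, take each known $P$ of length $m-1$. Form all valid clauses $E=P\cup\{L\}$ of length $m$, where $L$ has a body predicate of $\bot$ and its arguments are variables of $P$ or new variables. Since arities are bounded, there are polynomially many such $E$ up to the names of the new variables. If some unification turns $E$ into a known clause, call Visit$(E)$.

Such an $E$ subsumes a known clause, so only members of $S_n(\bot)$ become known. We claim that after round $m$ all members of length at most $m$ are known, where round $0$ is the initial phase. Let $C$ be a member of length $m$, and let $\theta$ map it into $\bot$.

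If $\theta$ is injective on body literals, then $C\succeq_w C\theta$, and $C\theta$ is one of the $B$ subclauses. This includes the case $m=0$.

Otherwise, unify the variables identified by $\theta$, one pair at a time. Let $E$ be the last clause before two literals become equal. Then $C\succeq_w E$ and $|E|=m$. The next unification turns $E$ into a shorter member, which is known by induction. Deleting the last literal in an admissible ordering of $E$ gives a member of length $m-1$, which is also known. Hence a variant of $E$ is visited in round $m$, and $C$ becomes known.

This proves the claim. By Lemmas 7 and 9, the time used is within the stated bound.

Next, form a directed graph on the $N$ classes, with an arc from $C$ to every known clause obtained from $C$ by one step, elementary or not. There are polynomially many arcs per vertex, and Lemma 7(a) finds their endpoints. By Lemma 4(b), $C\succeq D$ iff there is a path from $C$ to $D$. Indeed, the intermediate clauses subsume $D$ and have length at most $n$, so they lie in $S_n(\bot)$.

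The subsume-equivalence classes are therefore the strongly connected components. Compute them in linear time [15], together with a topological order in which more general components come first.

Every component $D$ other than that of $\top$ receives an arc from another component. Choose as its parent the *last* such component $P$. Suppose that some component $E$ lay strictly between $P$ and $D$. A path from $E$ to $D$ would enter $D$ from a component later than $P$, a contradiction. So $D$ is a downward cover of $P$, and the parents define a perfect operator.

Finally, represent each component by a shortest member. This clause is reduced, since a substitution mapping it into a proper subclause would yield a shorter valid equivalent. ∎

### 5.2 Clauses of bounded recall

A clause has *recall at most $k$* iff at most $k$ of its body literals have the same predicate and the same inputs. Progol's recall numbers are meant to bound this quantity for $\bot$. We impose the bound on hypotheses, and write $S^k(\bot)$ for the members of $S(\bot)$ of recall at most $k$. This space contains $S_w(\bot)$ whenever $\bot$ has recall at most $k$, and it can be infinite.

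A related restriction, by primary keys, was used in [12] to obtain ideal operators under a weakened form of object identity. Here the ordering is ordinary subsumption.

**Theorem 12.** *For every valid $\bot$ and every $k\ge1$, the space $S^k(\bot)$ has an optimal refinement operator w.r.t. ordinary subsumption.*

*Proof.* A *path* is a sequence of body literals, with repetitions allowed, in which each literal has an input that is an output of its predecessor. The *height* $\mathrm{ht}(C)\in\mathbb N\cup\{\infty\}$ is the supremum of the numbers of literals in paths. It is computable, and $C\succeq D$ implies $\mathrm{ht}(C)\le \mathrm{ht}(D)$. So equivalent clauses have the same height.

In a clause of finite height, let the *level* of a literal be the length of a longest path ending in it. By validity, its inputs occur in the head or in literals of smaller level. The recall bound therefore limits the number of literals on each level in terms of the earlier levels. Hence the members of height at most $j$ have computably bounded length.

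For $D\in S^k(\bot)$ we define *unfoldings* $U_j(D)$, together with a substitution $\pi$ into $D$. Start with $U_0(D)=\top$. In round $j$, consider each body literal $L$ of $D$, and each tuple $t$ of variables with output occurrences in $U_{j-1}(D)$ that $\pi$ maps to the input tuple of $L$. Unless $(L,t)$ was treated earlier, add a copy of $L$ with inputs $t$ and new distinct outputs, and extend $\pi$ so that it maps the copy to $L$.

The clause $U_j(D)$ is valid, subsumes $D$, and has recall at most $k$. The literals added in round $j$ have level exactly $j$.

Suppose that round $j$ adds nothing. By induction along an admissible ordering of $D$, every variable with an output occurrence in $D$ has a preimage with an output occurrence in $U_{j-1}(D)$. Every path of $D$ then lifts to $U_{j-1}(D)$, one literal at a time, so $\mathrm{ht}(D)\le j-1$. Consequently,

$$\mathrm{ht}(U_j(D))=j\qquad\text{for all finite } j\le \mathrm{ht}(D).$$

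Represent each class by the lexicographically least canonical form $D$ among its shortest members. For a class other than that of $\top$, choose as parent the class of

- $\top$, if $\mathrm{ht}(D)=0$;
- $U_{\mathrm{ht}(D)-1}(D)$, if $0<\mathrm{ht}(D)<\infty$;
- $U_{|D|}(D)$, if $\mathrm{ht}(D)=\infty$.

The parent is strictly more general, has finite height, and repeated passage to parents reaches $\top$. A child of a class of height $j$ has height at most $j+1$, or has a representative of length $j$. So the children have computably bounded length, and can be found by exhaustive search. ∎

We claim no efficiency for this operator. Minimality cannot be added in general.

*Example 2.* Let $k=1$ and $\bot=h(A)\leftarrow t(A,A)$, with modes $h(+)$ and $t(+,-)$. The members of finite height are the clauses
$$P_j=h(X_0)\leftarrow t(X_0,X_1),\ldots,t(X_{j-1},X_j).$$
Any chain from $\top$ to $\bot$ passes from some $P_j$ to a clause $D$ of infinite height. This step is not a cover, because $P_{j+1}$ lies strictly between them.

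## 6 Limits of efficient refinement

The traversal of Theorem 10 chooses its own order and identifies only variants. The bound of Theorem 11 contains the term $B$. We show that these three features are necessary.

**Theorem 13.** *The following hold already for fixed modes of arity at most four.*

*(a) Suppose that for every $\bot$ a search tree has its nodes labelled by members of $S_w(\bot)$, with $\top$ at the root and each label weakly subsuming those of its children. Nodes may carry additional data. Suppose that the children of any node can be computed in time polynomial in the size of $\bot$, and that each variant class labels at least one and at most $M(|\bot|)$ nodes. Then $M$ is not polynomially bounded unless P = NP, and $M(m)$ is not $2^{o(m)}$ unless the Exponential Time Hypothesis fails.*

*(b) Unless P = NP, one cannot list one member of each subsume-equivalence class of $S_w(\bot)$ in total time polynomial in the size of $\bot$ and the number of variant classes of $S_w(\bot)$.*

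*(c) Unless FPT = W[1], the time bound of Theorem 11 cannot be replaced by a polynomial in $N$, $n$ and the size of $\bot$.*

*Proof.* Let $G$ be a graph with vertices $1,\ldots,v$ and edges $\{a_l,b_l\}$, $l=1,\ldots,m$. Use the modes $h(+)$, $c(+,-,-)$ and $d(+,-,+,+)$. We define three valid clauses with head $h(T_0)$. The indices $i\ne j$ range over $\{1,2,3\}$.

- $C_G$ has the body literals $c(T_{l-1},T_l,Y_l)$ for $1\le l\le v$, followed by $d(T_{v+l-1},T_{v+l},Y_{a_l},Y_{b_l})$ for $1\le l\le m$.
- $\bot_G$ has all $c(T_{l-1},T_l,A_i)$ for $1\le l\le v$, and all $d(T_{l-1},T_l,A_i,A_j)$ for $v<l\le v+m$.
- $K$ has the nine literals $c(T_0,T_0,A_i)$ and $d(T_0,T_0,A_i,A_j)$.

The images of the $Y_l$ encode a colouring, so

$$G\text{ is 3-colourable}\iff C_G\succeq_w\bot_G\iff C_G\succeq K.$$

In particular, membership in $S_w(\bot)$ is NP-hard.

A weak generalization arises by deleting body literals and partitioning the occurrences of each variable. In a valid result, each part must contain a non-input occurrence. Every variable of $C_G$ has only one such occurrence, so none can be split. Moreover, each body literal after the first needs its predecessor. Hence the valid weak generalizations of $C_G$ are the variants of its $v+m+1$ prefixes. They can be recognized in polynomial time by following the variables $T_l$.

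(a) Search the tree for $\bot_G$, expanding only the nodes labelled by variants of prefixes of $C_G$. All ancestors of a node labelled $C_G$ are of this kind. So we find $C_G$ iff $G$ is 3-colourable, after at most $(v+m+1)\,M(3v+6m)$ expansions. The problem is NP-complete, and under the Exponential Time Hypothesis it has no $2^{o(v+m)}$ algorithm [9].

(b) Let $\bot$ have the head $h(T_0)$ and the union of the bodies of $C_G$ and $K$. A member of $S_w(\bot)$ is determined up to renaming by a prefix of $C_G$, a subset of the body of $K$, and a partition of the boundedly many occurrences of $T_0,A_1,A_2,A_3$. So there are $O(v+m)$ variant classes, and the supposed algorithm runs in polynomial time.

Count the listed clauses that $K$ subsumes. This takes polynomial time because $K$ is fixed. If $G$ is 3-colourable, then every member subsumes $\bot$, which subsumes $K$, so the count is one. Otherwise $K$ and $\bot$ are inequivalent members, both subsumed by $K$, so the count is at least two.

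(c) Let $\bot$ have a nullary head and the literals $e(X_a,X_b)$ and $e(X_b,X_a)$ for each edge $\{a,b\}$ of $G$, with mode $e(-,-)$. Put $n=k(k-1)$. Then $N$ is bounded by a computable function of $k$. The clause describing a $k$-clique lies in $S_n(\bot)$ iff $G$ has a $k$-clique. Whether its class has been listed can be checked in time depending only on $k$. This would make the W[1]-complete clique problem [5] fixed-parameter tractable. ∎

By part (a), under the Exponential Time Hypothesis, the exponential repetition of clauses in [2] is unavoidable when every refinement must be computable on demand in polynomial time. Theorem 10 removes the repetition by choosing the order of traversal.

We do not know whether Theorem 10 can be achieved in polynomial space. Nor do we know whether Theorem 11 holds with a time bound polynomial in $n$, the size of $\bot$, $B$ and the number of subsume-equivalence classes.
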